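# How Many Classifiers Must a Robust Hybrid Store?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ROC convex hull method of Provost and Fawcett turns a pool of classifiers into a hybrid that matches the best of them under any class distribution and error costs. It assumes that errors of the same type are equally costly. Suppose instead that the two classes are divided into $k$ subclasses, each with its own unknown prevalence and cost. To stay within $\varepsilon$ of the best classifier, the hull method must then store $\Theta(\varepsilon^{-(k-1)/2})$ classifiers in the worst case. We determine how far this can be improved by combining the outputs of the stored classifiers: for every fixed $k$, the number that is necessary and sufficient is $\varepsilon^{-k/(k+2)+o(1)}$. The hull therefore has the optimal exponent only when $k=2$. The lower bound survives arbitrary compression of the classifiers. The upper bound rests on a sharp estimate for the number of hyperplanes that can each cut one segment, with a given margin, while leaving the other segments uncut.

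**Keywords:** classification, ROC analysis, multiple models, cost-sensitive learning, incidence geometry

## 1 Introduction

A classification system is often built before its operating conditions are known. Provost and Fawcett (2001) showed that the choice of classifier can wait until run time, provided that the system keeps the classifiers on the ROC convex hull. One of their arguments for this ROCCH-hybrid is that it is economical to store. They also name two limitations: error costs are constant within each class, and efficiency becomes doubtful when ROC space has more dimensions.

These limitations meet when a class is a mixture of subclasses whose costs or proportions may change (cf. Webb & Ting, 2005). Each subclass contributes a dimension. The hull still contains the optimal classifiers (Srinivasan, 1999), but the number needed to approximate it grows as a power of $1/\varepsilon$ whose exponent is unbounded in $k$.

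We show that the best possible exponent is $k/(k+2)$, which is always less than one.

| Subclasses | 2 | 3 | 4 | 10 | $k$ |
|---|---|---|---|---|---|
| Exponent for the ROCCH-hybrid | 1/2 | 1 | 3/2 | 9/2 | $(k-1)/2$ |
| Best possible exponent | 1/2 | 3/5 | 2/3 | 5/6 | $k/(k+2)$ |

After an example and some definitions, we construct pools that force any hybrid to be large. We then prove the geometric theorem that limits such constructions, and use it to build small hybrids from arbitrary pools. We close with limitations and related results.

### 1.1 An example

A bank flags transactions for review. A transaction is legitimate, made with a stolen card, or made from a hijacked account. The decision is binary, but the two frauds differ in cost, and their frequencies drift separately. Each classifier has three error rates, so the hull is a surface.

A classifier on this surface need not be kept if some rule based on other classifiers does nearly as well. It is indispensable only if it draws a valuable distinction that the others miss. The question is how many classifiers can be indispensable at once.

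### 1.2 Basic terminology

Each instance belongs to one of $k\ge2$ unobserved subclasses. Each subclass is wholly positive or wholly negative, and both kinds occur. The distribution of instances within each subclass is fixed and known. A classifier maps instances to $\{\mathbf Y,\mathbf N\}$. The *target conditions* consist of subclass priors $\pi_m$ and error costs $c_m\in[0,1]$. The expected cost of $h$ is
$$\sum_{m=1}^k \pi_m c_m\,\mathrm{err}_m(h),$$
where $\mathrm{err}_m(h)$ is its error rate on subclass $m$.

**Definition 1.** A *hybrid* stores a subset of a finite pool of classifiers. Given the target conditions, it classifies by a possibly randomized function of the stored classifiers' outputs. It is *$\varepsilon$-robust* if, under all conditions, its expected cost exceeds the least in the pool by at most $\varepsilon$. Let $\mathrm{St}_k(\varepsilon)$ be the least number of stored classifiers that suffices for every problem and pool.

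We write $X\lesssim Y$ for $X\le CY$, where $C$ may depend on $k$ and on quantities that have been fixed.

## 2 What a robust hybrid must store

### 2.1 Selecting from the hull

The ROCCH-hybrid selects one stored classifier, possibly at random. Its storage requirement follows from standard convex geometry. A convex subset of $[0,1]^k$ is within $\varepsilon$ of the hull of $O(\varepsilon^{-(k-1)/2})$ of its points (Bronshteyn & Ivanov, 1975), and each such point is a mixture of $k+1$ classifiers.

Conversely, take classifiers with error vectors $(\mathbf 1-\theta)/2$, where $\theta$ ranges over a maximal $3\sqrt{k\varepsilon}$-separated set of nonnegative unit vectors. Under equal priors and costs $\theta$, classifier $\theta'$ loses $|\theta-\theta'|^2/(4k)>\varepsilon$ to classifier $\theta$. Selection must therefore keep all $\Omega(\varepsilon^{-(k-1)/2})$ of them.

### 2.2 A lower bound for all hybrids

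**Definition 2.** A *flag* is a point $(x,y)\in\mathbb R^n\times\mathbb R$ together with a hyperplane through it, of slope $a\in\mathbb R^n$ and intercept $b=y-a\cdot x$. The height of point $i$ above hyperplane $j$ is
$$A_{ij}=y_i-a_j\cdot x_i-b_j .$$

The following construction is due to Pohoata (2026) for $n=1$. We only replace his square by a sum of squares.

**Lemma 1.** *Fix $n\ge0$, $d\ge2$ and $c>0$. For large $H$ there are $M=\Theta(H^{(n+2)d-2})$ flags, with all coordinates at most $c$ in absolute value, such that $|A_{ij}|\gtrsim H^{-2d}$ for $i\ne j$.*

**Proof:** (by construction) Take a totally real number field of degree $d$. Let the coordinates of $x$ range over its integers with all conjugates in $[-H,H]$. Let $z$ range over its integers of trace zero with all conjugates in $[-H^2,H^2]$. Counting lattice points gives $\Theta(H^{nd+2(d-1)})$ choices. Put $y=x\cdot x+z$ and $a=2x$, so that
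$$A_{ij}=z_i-z_j+(x_i-x_j)\cdot(x_i-x_j).$$
This has positive trace if $x_i\ne x_j$, and equals $z_i-z_j$ otherwise. So for $i\ne j$ it is a nonzero algebraic integer. Its norm is at least one in absolute value and its conjugates are $O(H^2)$, so $|A_{ij}|\gtrsim H^{-2(d-1)}$. Divide $x,a$ by $CH$ and $y$ by $(CH)^2$, with $C$ large. □

**Theorem 2.** $\mathrm{St}_k(\varepsilon)\ge\varepsilon^{-k/(k+2)+o(1)}$.

**Proof:** (by construction) Let $n=k-2$. Choose affine coordinates $(x,y)$ on the simplex of subclass probabilities, with origin in its interior and with $y$ equal to the positive probability minus the negative probability. Take the flags of Lemma 1, with $|A_{ij}|\ge\gamma=\Theta(H^{-2d})$ for $i\neq j$.

Make $M$ equally likely blocks of instances. Half of block $i$ has posterior $(x_i,y_i+\gamma/2)$, and half has posterior $(x_i,y_i-\gamma/2)$. For small $c$, the function $(y-a_j\cdot x-b_j)/2$ is a linear form in the posterior whose coefficients are near $1/2$ on positive subclasses and near $-1/2$ on negative ones. Let conditions $j$ use their absolute values as costs, with the population's own priors. Let $h_j$ be the Bayes classifier for these conditions.

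Classifier $h_j$ separates the halves of block $j$ and is constant on every other block. A hybrid without $h_j$ therefore disagrees with it on half of block $j$. Each disagreement costs an extra $\gamma/4$ under conditions $j$, for a total of at least $\gamma/(8M)$. So for $\varepsilon\le\gamma/(40M)$ all $M$ classifiers must be stored. Choosing $H$ accordingly gives $M\gtrsim\varepsilon^{-(kd-2)/((k+2)d-2)}$, and $d$ is arbitrary. □

Compressing the pool into some other model does not escape this bound. Let each block consist of $t$ pairs of instances, with one hidden bit per pair saying which member is in the upper half. Each $h_j$ is then specified by $t$ bits. Any $\varepsilon$-robust system, even one that inspects the instance, disagrees with $h_j$ on at most a tenth of block $j$ under conditions $j$. Comparing its probabilities of answering $\mathbf Y$ within each pair recovers at least four fifths of all the bits. A Hamming ball of radius $Mt/5$ has at most $2^{3Mt/4}$ elements, so some of these problems require descriptions of at least $Mt/4-1$ bits.

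## 3 Hyperplanes that cut one segment each

In the construction above, each decision boundary cuts one segment of the simplex and no other. We now show that it has essentially as many segments as its margin allows. We rescale so that the margin is one.

**Definition 3.** A *cutting family* is a finite family of triples $(q_i,v_i,\ell_i)$ of vectors in $\mathbb R^k$ such that
$$\ell_i\cdot q_i=0,\qquad \ell_i\cdot v_i=1,\qquad |\ell_j\cdot v_i|\le|\ell_j\cdot q_i|+\tfrac14\quad(i\ne j).$$

The segments have endpoints $q_i\pm v_i$. Cohen, Pohoata and Zakharov (2025) proved that among $\gamma^{-3/2-o(1)}$ flags in the unit square, some line passes within $\gamma$ of another flag's point. Such a theorem would not suffice here even in higher dimensions, because a hyperplane through the midpoint of a segment may contain the whole segment.

We deal with this by passing to a limit of extremal families. In the limit there are incidences (Section 3.2), and at almost all of them the hyperplane contains the segment. The main step (Section 3.3) shows that nearly incident hyperplanes must then nearly contain it. That concentrates too many hyperplanes near a subspace of codimension two.

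### 3.1 Counting incidences

Let $\mu$ be a finite measure on a space whose elements carry flags with bounded coordinates. For a real function $F$ on pairs, put
$$I_F(\xi)=\iint F(i,j)\,e(\xi A_{ij})\,d\mu(i)\,d\mu(j),\qquad e(t)=\exp(2\pi\sqrt{-1}\,t).$$
Double integrals are always against $\mu\times\mu$, and $\|f\|$ is the $L^2(\mu)$ norm.

The next lemma is a form of the high-low inequality (Roth, 1972; Guth, Solomon & Wang, 2019; Cohen et al., 2025). It allows unequal sides, as in the double large sieve of Bombieri and Iwaniec (1986).

**Lemma 3.** *Suppose $|x_m|\lesssim\lambda_m\le1$ for each coordinate $m$, and let $\Xi\ge1$. Let $\alpha$ bound the measure of any $1/\Xi$-ball of points. Let $\beta$ bound the measure of any box of hyperplanes with sides $1/(1+\Xi\lambda_m)$ in $a_m$ and $1/\Xi$ in $b$. Then*
$$\int_\Xi^{2\Xi}|I_{f\otimes g}|\lesssim \Xi\prod_m(1+\Xi\lambda_m)^{1/2}\sqrt{\alpha\beta}\;\|f\|\|g\|.$$

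**Proof:** Put $\hat f(\zeta,\xi)=\int f\,e(\zeta\cdot x+\xi y)\,d\mu$. Smoothing at scale $1/\Xi$ and applying Plancherel's theorem gives
$$\int_{|(\zeta,\xi)|\lesssim\Xi}|\hat f|^2\lesssim\Xi^{n+1}\alpha\|f\|^2. \tag{1}$$
Divide the slopes into boxes $B$ with the stated sides. In the same way, $\hat g_B(\xi)=\int_{a_j\in B}g\,e(-\xi b_j)\,d\mu$ satisfies $\int_\Xi^{2\Xi}|\hat g_B|^2\lesssim\Xi\beta\|g1_B\|^2$.

For $a_j,a\in B$, expand $e(-\xi(a_j-a)\cdot x)$ as a power series in the bounded quantities $\xi/\Xi$, $x_m/\lambda_m$ and $\Xi\lambda_m(a_j-a)_m$. The series converges absolutely and separates the variables. After multiplying $f$ and $g$ by bounded factors, we may thus replace $a_j$ by $a$ and average over $a\in B$. Cauchy–Schwarz and the substitution $\zeta=-\xi a$ bound each term by
$$(\Xi\beta)^{1/2}\|g\|\Big(\Xi^{-n}\prod_m(1+\Xi\lambda_m)\int_\Gamma|\hat f|^2\Big)^{1/2}, \tag{2}$$
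where $\Gamma$ is the set of frequencies $(-\xi a,\xi)$ that occur. Now use (1). □

**Definition 4.** Fix $0<\eta<1$. A nonzero finite measure $\mu$ on a compact metric space, with continuously varying flags, is *spread* if $\mu(Y)\lesssim\rho^{n/2+1+\eta}$ whenever $|A|\le\rho$ on $Y\times Y$.

Since $A_{ii}=0$, this bound applies to balls of points and to balls of hyperplanes. Lemma 3 then gives $\int_\Xi^{2\Xi}|I_{f\otimes g}|\lesssim\Xi^{-\eta}\|f\|\|g\|$. Hence the distribution of $A$, weighted by $f\otimes g$, has a bounded continuous density.

Let $\delta_\rho$ be a smooth even probability density, rescaled to $[-\rho,\rho]$ and positive at zero. The measures $\delta_\rho(A)\,\mu\times\mu$ converge weakly to an *incidence measure* $\iota$, carried by $\{A=0\}$. The value of the above density at zero is $\iota(f\otimes g)$, and
$$|\iota(f\otimes g)|\lesssim\|f\|\|g\|,\qquad \Big|\iint (f\otimes g)\,\delta_\rho(A)-\iota(f\otimes g)\Big|\lesssim\rho^\eta\|f\|\|g\|. \tag{3}$$
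These facts hold first for continuous $f,g$. They show that the marginals of $\iota$ are absolutely continuous with respect to $\mu$, and so extend to bounded measurable $f,g$.

### 3.2 Incidences exist

The cells, the uniformization and the initial count in this subsection follow Cohen et al. A random walk takes the place of their analysis of Lipschitz functions.

**Lemma 4.** *A walk starts at $(0,0)$ and stops once $s+t>N$, where $N\ge2$. Each site $(s,t)$ has a prescribed integer $\tau\ge1$, and the walk moves from it to $(s+\tau,t)$ or $(s,t+\tau)$ with equal probability. Let $T$ be the final value of $s+t$, and $\pi(s,t)$ the probability of a visit. Then $\sum_{s+t\le N}\pi(s,t)^2\lesssim \mathbb ET/\log N$, with an absolute constant.*

**Proof:** Run two independent copies, always moving one with least $s+t$. If both visit a site, they occupy it together. The difference $Z$ of their values of $s-t$ takes symmetric steps $\pm\tau$, and the expected number of steps from $Z=0$ is at least $\sum\pi^2$.

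Let $K=\lfloor\log_2N\rfloor$ and $\Lambda(z)=\sum_{l=0}^{K-1}\min(|z|,2^l)\le N$. A step from zero raises $\Lambda$ by at least $K$. Any step lowers its expectation by at most $5\tau$. Indeed, the terms with $2^l\le2\tau$ lose at most $4\tau$ together. At most one other term fails to be convex on $[z-\tau,z+\tau]$, and it loses at most $\tau$. Thus $K\sum\pi^2\le N+10\,\mathbb ET$. □

**Lemma 5.** *If $\mu$ is spread, then $\iota\ne0$.*

**Proof:** (by contradiction) Suppose $\iota=0$. The same then holds for every restriction of $\mu$. Put $d=n+2$. Fix a large integer $h$ and then a much larger $N$. Let the integer $R$ tend to infinity, and let $\lessapprox$ hide factors $R^{o(1)}$.

An *$(s,t)$-cell* confines $x$ to a grid cube of side $R^{-s}$, confines $a$ to a grid cube of side $R^{-t}$ with center $\bar a$, and confines $y-\bar a\cdot x$ to a grid interval of length $R^{-s-t}$. A *thin* cell further confines $a$ to a cube of side $R^{-t-h}$. Within a cell, $|A|\lesssim R^{-s-t}$.

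We first make the partitions with $s+t\le N+h$ uniform. Discard cells of measure below $R^{-C}$, for large $C$. Classify the remaining elements by the dyadic sizes of all their cells, and keep a class of measure $\omega=R^{-o(1)}$. Then repeatedly delete any cell that retains less than a fraction $c\omega$ of its original measure. For small $c$, half the class survives. Restrict $\mu$ to it. In each of these partitions, the nonempty cells now have equal measure up to $R^{o(1)}$.

Let $\mu_{s,t}$ and $\mu'_{s,t}$ be the largest measures of a cell and a thin cell. Put $F(s,t)=\log_R\mu_{s,t}$ and $D(s,t)=\log_R(\mu_{s,t}/\mu'_{s,t})$. Then $F(0,0)=o(1)$ and, for all $s,t$,
$$F(s,t)\le-(d/2+\eta)(s+t)+o(1). \tag{4}$$
The quantity $R^{D}$ counts the small slope cubes met by a cell. Each $(s+h,t)$-cell meets $O(1)$ of the $(s,t)$-cells. So, up to $o(1)$, we have $0\le D(s+h,t)\le D(s,t)\le nh$. Call a site with $s+t\le N$ *stable* if $D(s,t)-D(s+h,t)\le1$. By telescoping, each value of $t$ has at most $nh^2+1$ unstable sites.

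At a stable site take a nonempty cell $B$. Consider the pairs $(Q,Q')$ of an $(s+h,t)$-cell and an $(s,t+h)$-cell that share an element $l$ of $B$. Each $Q\cap Q'$ lies in a thin $(s+h,t)$-cell, so there are at least $\mu(B)/\mu'_{s+h,t}$ such pairs. For $i\in Q$ and $j\in Q'$,
$$A_{ij}=A_{il}+A_{lj}+(a_l-a_j)\cdot(x_i-x_l)=O(R^{-s-t-h}).$$
A thin $(s,t)$-cell meets $O(R^h)$ of the $(s,t+h)$-cells, so $\mu_{s,t+h}\gtrsim R^{-h}\mu'_{s,t}$. The products $Q\times Q'$ therefore have total measure
$$\gtrapprox R^{-h+D(s+h,t)-D(s,t)}\mu_{s,t}^2\ \ge\ R^{-h-1}\mu_{s,t}^2 .$$

All these cells lie in the union of $B$ and $O(1)$ vertical neighbors. Restrict to this union, subtract $\bar a$ from all slopes by a shear, and rescale to unit size. This multiplies $A$ by $R^{s+t}$. With $\rho=CR^{-h}$, the count just made gives $\iint\delta_\rho(A)\gtrapprox R^{-1}\mu_{s,t}^2$. Since $\iota=0$, the same integral equals $\int(\hat\delta_\rho-1)I_1$, where $|\hat\delta_\rho(\xi)-1|\lesssim\min(1,\rho^2\xi^2)$. Lemma 3 yields
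$$R^{-1}\mu_{s,t}\lessapprox\sum_{\tau\ge0}\min(1,R^{2(\tau+1-h)})\,R^{d(\tau+1)/2}\sqrt{\mu_{s+\tau,t}\,\mu_{s,t+\tau}} .$$
The terms with $\tau+1\le h/(d+4)$ are negligible. Some other term is at least $2^{-\tau-1}$ times the remaining sum. If $h$ and $R$ are large, this $\tau$ satisfies
$$F(s,t)\le\tfrac12\big[F(s+\tau,t)+F(s,t+\tau)\big]+(d/2+\eta/2)\tau .$$
At an unstable site, covering a cell by smaller cells gives the same inequality with $\tau=1$ and an extra term $d$.

Run the walk of Lemma 4 with these steps. By (4) and Cauchy–Schwarz,
$$\tfrac\eta2\,\mathbb ET\le d\sum_{\text{unstable}}\pi(s,t)+o(1)\le C_d\,h\sqrt{N\,\mathbb ET/\log N}+o(1).$$
Since $\mathbb ET>N$, this is impossible for large $N$. □

### 3.3 From incidences to near incidences

Let $\mu$ be spread, with slopes in a unit cube. We need to apply Lemma 3 to weights that are not products $f\otimes g$. The network we use resembles the butterfly scheme for oscillatory integrals (Candès, Demanet & Ying, 2009).

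Fix $N$, let $R$ be a large integer, and put $r=R^{-N}$. At *level* $s=0,\dots,N$, divide the slopes into cubes $\Theta$ of side $R^{-s}$ and center $a_\Theta$. For each $\Theta$, tile the space of points by *planks*, in which $x$ lies in a cube of side $rR^s$ and $y-a_\Theta\cdot x$ lies in an interval of length $r$. A *node* $\nu$ is a cube together with one of its planks. Take rescaled copies $\chi_\nu$ of one smooth bump, supported in the doubled planks, with $\sum\chi_\nu^2=1$ over the nodes of each cube.

Give each pair $(i,j)$ a random *path* $\nu_0,\dots,\nu_N$. Independently at each level, $\nu_s$ is drawn from the nodes whose cube contains $a_j$, with probabilities $\chi_\nu(x_i,y_i)^2$. Put $\nu_{-1}=i$ and $\nu_{N+1}=j$.

**Definition 5.** A *path weight* is a function $F(i,j)$ that, for $|A_{ij}|\le r$, is a sum of $O(1)$ terms $\mathbb E\prod_{s=0}^{N+1}\psi_s(\nu_{s-1},\nu_s)$ with $|\psi_s|\lesssim1$.

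**Lemma 6.** *For a path weight $F\ge0$ and $\rho\le r/2$,*
$$\frac1\rho\iint_{|A|\le\rho}F\ \lesssim\ r^\eta+\min\Big\{\frac{R^2}{r}\iint_{|A|\le r}F,\ \ \iota(F)+\Big(\frac{R^2\rho}{r}\Big)^2\Big\}.$$

**Proof:** Color the planks by their grid indices modulo a large constant, and split each expectation according to the colors of the path. Given the colors, $\nu_0$ is determined by $i$. If $|A_{ij}|\le r$, then $\nu_N$ is determined by $j$. For a cube $\Theta$ of level $s\ge1$, put
$$\Phi_\Theta=\sum\psi_s(\nu,\nu')\chi_\nu\chi_{\nu'},$$
summed over nodes $\nu$ of the parent cube and $\nu'$ of $\Theta$ with the given colors. At level $N$ use $\chi_{\nu'}^2$ in place of $\chi_{\nu'}$. On $|A|\le r$, the function $F$ is then a sum of $O(1)$ terms
$$f(i)\,g(j)\prod_{\Theta\ni a_j}\Phi_\Theta(x_i,y_i)$$
with bounded factors. Use this formula to define $F$ on all pairs.

We claim that $\int_\Xi^{2\Xi}|I_F|\lesssim\Xi^{-\eta}$ for $\Xi\ge R^2/r$. The function $\Phi_\Theta$ is smooth at scale $rR^{s-1}$ along slope $a_\Theta$ and at scale $r$ vertically. Since $\Xi r/R\ge\Xi^{1/(N+2)}$, we may replace it, with uniform error smaller than any power of $1/\Xi$, by a bounded function with frequencies in
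$$|\xi|\le\Xi/(2N),\qquad|\zeta+\xi a_\Theta|_\infty\le\Xi R^{-s}. \tag{5}$$
Let $f_\Theta$ be $f$ times the factors of $\Theta$ and its ancestors. Let $\Gamma_\Theta$ be the region
$$\operatorname{dist}(\xi,[\Xi,2\Xi])\le(N-s)\Xi/(2N),\qquad|\zeta+\xi a_\Theta|_\infty\le3\Xi R^{-s}.$$
Put $E_s=\sum_\Theta\int_{\Gamma_\Theta}|\hat f_\Theta|^2$, summed over level $s$.

By Plancherel's theorem, the term for $\Theta$ is at most a constant times the integral of $|\hat f_{\mathrm{parent}}|^2$ over $\Gamma_\Theta$ enlarged by (5). The enlarged regions lie in the parent's region. They have bounded overlap, because $\xi\ge\Xi/2$ on them. Thus $E_s\lesssim E_{s-1}$. The proof of Lemma 3 applies with $E_N$ in place of the integral in (2), and (1) bounds $E_0$. This proves the claim.

Let $H$ be the density of $A$ weighted by $F$. It is bounded because $F$ is bounded. Also $H(0)=\iota(F)$, because $F$ is a finite sum of products. By the claim, $H=H_0+O(r^\eta)$, where $H_0$ is the convolution of $H$ with a Schwartz kernel of width $r/R^2$. For $|t|\le r/2$, the decay of the kernel gives $|H_0(t)|\lesssim(R^2/r)\iint_{|A|\le r}F+r^\eta$, which is the first bound. We also have $|H_0''|\lesssim(R^2/r)^2$. Averaging over $[-\rho,\rho]$ cancels the linear Taylor term and gives the second bound. □

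**Lemma 7.** *Let $u_i,\ell_j\in\mathbb R^k$ be measurable and of norm at most one, with $u_i\cdot\ell_j=0$ for $\iota$-almost all pairs. For every $\theta<1$, there is a set of $i$ of positive measure for each of which*
$$\mu\{j:|A_{ij}|\le\rho,\ |u_i\cdot\ell_j|\le\rho^\theta\}\gtrsim\rho$$
*as $\rho\to0$ through powers of two.*

**Proof:** Let $\mathcal Rg(i)$ be the density of the first marginal of $g(j)\,\iota$, and define $\mathcal R^*$ symmetrically. By (3), $\mathcal R$ is bounded on $L^2$, and $\int g(j)\delta_\rho(A_{ij})\,d\mu(j)\to\mathcal Rg(i)$ almost everywhere along powers of two.

Let $S_i$ be the orthogonal projection onto $\ker\mathcal R(\ell\ell^{\mathsf T})(i)$. Let $T_j$ be the orthogonal projection onto $\ker\mathcal R^*(S)(j)$. Then $S_iT_j=0$ for $\iota$-almost all pairs. Almost everywhere, $S_iu_i=u_i$ and $T_j\ell_j=\ell_j$. It follows that the range of $S_i$ is exactly $\ker\mathcal R(T)(i)$, so $S$ and $T$ have symmetric roles.

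Call $\theta$ *attainable* if there are sets $P,L$, omitting arbitrarily little measure, such that for some $c>0$
$$(\mu\times\mu)\{(i,j)\in P\times L:|A_{ij}|\le\rho,\ \|S_iT_j\|>\rho^\theta\}\lesssim\rho^{1+c}. \tag{6}$$
Here $\|\cdot\|$ is the operator norm. By Markov's inequality and the Borel–Cantelli lemma, for almost every $i\in P$ the exceptional $j$ in (6) have measure $o(\rho)$. By Lemma 5 we can arrange $\iota(P\times L)>0$, so that $\mathcal R1_L>0$ on a part of $P$ of positive measure. The lemma therefore holds for every attainable $\theta$.

Zero is attainable. It remains to show that if $\theta<1$ is attainable, then so is $\theta'=\theta+(1-\theta)\eta/8$.

*Continuity.* If $L$ omits little measure, then $\mathcal R(1_LT)(i)$ is uniformly positive definite on $\ker S_i$ for $i$ outside a small set. By Egorov's theorem, the limits above are uniform outside another small set. Take remaining $i,i'\in P$ whose points are within a small distance $\rho$.

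Form $\int_L T_j\,\delta_\rho(A_{ij})\,d\mu(j)$, leaving out those $j$ that are exceptional for $i$ or $i'$ at scale $C\rho$. This positive semidefinite form is $\gtrsim1$ on unit vectors in $\ker S_i$. It is $\lesssim\rho^{2\theta}$ on unit vectors in the ranges of $S_i$ and $S_{i'}$. The triangle inequality for its seminorm gives $\|(1-S_i)S_{i'}\|\lesssim\rho^\theta$. By symmetry, $\|S_i-S_{i'}\|\lesssim\rho^\theta$.

The same argument applies to $T$. After shrinking $P$ and $L$ slightly, $S$ is therefore $\theta$-Hölder in $(x,y)$, and $T$ is $\theta$-Hölder in $(a,b)$.

*Good paths.* For a node $\nu$, let $P(\nu)$ consist of the $i\in P$ in its doubled plank. Let $L(\nu)$ consist of the $j\in L$ with slope in its cube that pass within $r$ of that doubled plank. Draw independent representatives $i_\nu\in P(\nu)$ and $j_\nu\in L(\nu)$ according to $\mu$, whenever these sets have positive measure.

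A *link* is a pair $(\nu,\nu')$ of nodes that are equal or can be consecutive on a path. The products $P(\nu)\times L(\nu')$ over links have bounded overlap, and $|A|\le Cr$ on them. Call a link *bad* if $\|S_{i_\nu}T_{j_{\nu'}}\|>(Cr)^\theta$. By (6), the products of bad links have expected total measure $O(r^{1+c})$. Fix representatives that achieve this bound.

A path is *good* if its nodes have both representatives and it has no bad link. Let $G(i,j)$ be the probability of a good path on $P\times L$, and zero elsewhere. Then $1_{P\times L}-G$ is a path weight, and its integral over $|A|\le r$ is $O(r^{1+c})$.

*Telescoping.* On a good path with $|A_{ij}|\le r$, let $S^s,T^s$ be the projections of the representatives of $\nu_s$. Put $S^{-1}=S_i$ and $T^{N+1}=T_j$; these superscripts are indices. Continuity gives
$$\|S^{s-1}-S^s\|\lesssim(rR^s)^\theta,\qquad\|T^{t+1}-T^t\|\lesssim R^{-t\theta}.$$
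Now expand
$$S_iT_j=\sum_{0\le s\le t\le N}(S^{s-1}-S^s)(T^{t+1}-T^t)+\sum_{s=0}^N(S^{s-1}-S^s)T^s+S^NT^{N+1}.$$
In each term of the first sum, the bounds on the two factors multiply to $O(r^\theta)$. Every other term depends on one consecutive pair of the path. It is $O(r^\theta)$ by goodness, together with continuity at the two ends. Squaring the matrix entries shows that
$$F=r^{-2\theta}\,G\,\|S_iT_j\|_{\mathrm{Frobenius}}^2$$
is a path weight. Moreover, $\iota(F)=0$.

Take $\rho=r^{1+\eta/4}$. Apply the second bound of Lemma 6 to $F$ and the first to $1_{P\times L}-G$. By Markov's inequality, the left side of (6) with $\theta'$ in place of $\theta$ is
$$\lesssim\rho R^4\big(r^{2\theta+\eta/2}\rho^{-2\theta'}+r^c+r^\eta\big).$$
Since $\theta'(1+\eta/4)<\theta+\eta/4$, the bracket is bounded by a positive power of $r$ that does not depend on $N$. For large $N$ it absorbs $R^4=r^{-4/N}$. Successive values of $R$ give comparable values of $\rho$, so (6) follows for $\theta'$ at all scales. □

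### 3.4 The size of a cutting family

**Theorem 8.** *Fix $0<\eta<1$. A cutting family in $\mathbb R^k$ with $|\ell_i|\le1$ and $|q_i|,|v_i|\le Q$ has $O(Q^{k(1/2+\eta)})$ members.*

**Proof:** (by contradiction) For a family $X$, let $V(X)$ be the infimum of $\operatorname{vol}(K)\operatorname{vol}(K')$ over symmetric convex bodies such that $K'$ contains all $\ell_i$, and $K$ contains all $q_i,v_i$ and the polar of $K'$. Then $1\lesssim V(X)\lesssim Q^k$.

Suppose that $|X|/V(X)^{1/2+\eta}$ tends to infinity along a sequence of families. Replace each by a subfamily that maximizes this ratio. Its uniform probability measure satisfies
$$\mu_X(Y)\le\big(V(Y)/V(X)\big)^{1/2+\eta}\qquad(Y\subseteq X). \tag{7}$$

*Normalization.* Use John's theorem and dual changes of coordinates to put the $\ell_i$ in the unit ball, and the $q_i,v_i$ in an ellipsoid $E$ with semiaxes $\sigma_1\ge\dots\ge\sigma_k\ge1$, where $\prod\sigma_m=\Theta(V(X))$. We have $\sigma_1\to\infty$, since otherwise two triples would nearly coincide, contrary to Definition 3. Put $\lambda_m=\sigma_m/\sigma_1$ and $\tilde q_i=q_i/\sigma_1$.

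Suppose $|\ell_j\cdot q_i|\le D$ on $Y\times Y$, with $D\ge1$. Then $|\ell_j\cdot v_i|\le2D$ there. The bodies
$$K'=\operatorname{conv}(E^\circ,\ \pm\ell_j:j\in Y),\qquad K=E\cap2D(K')^\circ$$
are admissible for $Y$. In coordinates that make $K'$ comparable to the unit ball, $E$ has semiaxes $O(\sigma_m)$. This follows from the min-max principle, since $K'$ lies in the original unit ball. Hence $V(Y)\lesssim\prod\min(\sigma_m,D)$. For $1\le\Xi\le\sigma_1$, (7) now gives
$$\mu_X(Y)\lesssim\prod_m(1+\Xi\lambda_m)^{-1/2-\eta}\quad\text{if }|\ell_j\cdot\tilde q_i|\lesssim1/\Xi\text{ on }Y\times Y. \tag{8}$$

*The limit.* Let $v_i^\perp$ be the component of $v_i$ orthogonal to $q_i$. Put $u_i=v_i^\perp/|v_i^\perp|$ and $z_i=\ell_i\cdot u_i=1/|v_i^\perp|$. Pass to a subsequence along which the $\lambda_m$ converge and the distribution of $(\tilde q,\ell,u)$ converges weakly to some $\mu$.

Call the $d$ coordinates with $\lim\lambda_m>0$ *visible*. In the limit, $\tilde q$ has only visible coordinates. By (8), $\tilde q$ and the visible part of $\ell$ are almost surely nonzero. They are orthogonal, so $d\ge2$. Choose a point of the support at which both are nonzero, with $z>0$ if possible. Restrict all measures to a small neighborhood of it whose boundary is $\mu$-null.

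After a fixed linear change of the visible coordinates, on this neighborhood $\tilde q$ and $\ell$ are multiples of $(1,x,y)$ and $(-b,-a,1)$ by factors comparable to one. The invisible coordinates are included in $x$ and $a$. This defines flags for which $A_{ij}$ is comparable to $\ell_j\cdot\tilde q_i$. In the limit the invisible coordinates drop out of $A$. Applying (8) to open neighborhoods shows that $\mu$ is spread, with $n=d-2$.

We claim that
$$|\ell_j\cdot u_i|\le z_i/4\quad\text{for $\iota$-almost all }(i,j). \tag{9}$$
Take continuous $f,g\ge0$ whose product has compact support in the set where (9) fails. For the finite families, Lemma 3 and (8) give $\int_\Xi^{2\Xi}|I_{f\otimes g}|\lesssim\Xi^{-\eta}$ when $\Xi\le\sigma_1$. Up to $\Xi_*=\sigma_1^{1+\eta/k}$, using (8) at $\sigma_1$ gives the bound $O(\sigma_1^{-\eta/2})$. Let $\hat\phi$ be smooth, supported in $[-1,1]$ and equal to one near zero. Weak convergence and these tail bounds imply
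$$\iint(f\otimes g)\,\Xi_*\phi(\Xi_*A)\,d\mu_X\,d\mu_X\longrightarrow\iota(f\otimes g).$$
There are three kinds of pairs on the left.

- Pairs with $|A|>\sigma_1^{-1-\eta/(2k)}$ contribute $o(1)$, by rapid decay.
- Diagonal pairs contribute $O(\Xi_*/|X|)=o(1)$, since $d\ge2$ gives $|X|\gtrsim\sigma_1^{1+2\eta}$.
- The remaining pairs have $\ell_j\cdot q_i=o(1)$. Since $v_i^\perp=v_i+O(1)q_i$, Definition 3 gives $|\ell_j\cdot u_i|\le z_i/4+o(1)$, so $f\otimes g$ eventually vanishes on them.

This proves (9).

*The contradiction.* If $z>0$ at the chosen point, then on a small enough neighborhood (9) fails for every pair. This contradicts Lemma 5.

Otherwise $z=0$ throughout the support in the neighborhood. Any support point $i$ is then a limit of members for which $|q|$ and $|v^\perp|$ tend to infinity. For fixed $\varphi>0$, the orthogonal vectors $q/(\varphi|q|)$ and $u/\varphi$ of these members eventually lie in $E$. We may therefore cut the unit ball $K'$ down to width $O(\varphi)$ in both directions while keeping $K=E$. This multiplies its volume by $O(\varphi^2)$. By (7),
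$$\mu\{j:|\ell_j\cdot\tilde q_i|\le\varphi,\ |\ell_j\cdot u_i|\le\varphi\}\lesssim\varphi^{1+2\eta}.$$
But by (9) and Lemma 7, for some $i$ the left side is $\gtrsim\rho$ when $\varphi=C\rho^\theta$. Choose $\theta<1$ with $\theta(1+2\eta)>1$, and let $\rho\to0$. □

## 4 Building small robust classifiers

An arbitrary pool need not resemble the blocks of Theorem 2. Its classifiers may be noisy, and the sets on which they help may overlap. We show that a cutting family can still be extracted from any collection of indispensable classifiers.

### 4.1 Gains and margins

Give the subclasses equal reference priors, and let $p_S$ be the posterior given the outputs of a set $S$ of classifiers. Encode target conditions by $\ell_m=\pm\pi_mc_m$, with the plus sign for positive subclasses. Then $\|\ell\|_1\le1$. The best rule based on $S$ answers $\mathbf Y$ when $\ell\cdot p_S>0$. Its expected cost is a term depending only on $\ell$, minus $k$ times
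$$U(S,\ell)=\mathbb E(\ell\cdot p_S)^+ .$$
By Jensen's inequality, $U$ increases with $S$. We call an increase in $U$ a *gain*.

Let $\varepsilon$ be small, $L=\log(1/\varepsilon)$ and $\delta=c_0/L$, where $c_0$ is a small constant. Let $\varepsilon/(4k)\le g\le1$. Fix a set of classifiers already stored, and write $U(I,\ell)$ for the value after adding those with indices in $I$.

**Definition 6.** Pairs $(h_j,\ell_j)$, $1\le j\le M$, are *irredundant* if, whenever $j\notin I$,
$$U(I\cup\{j\},\ell_j)-U(I,\ell_j)\ge g,\qquad U(I,\ell_j)-U(\emptyset,\ell_j)\le\delta g .$$

Condition on the outputs seen so far, with posterior $p$. Adding $h_j$ splits $p$ into two posteriors. Let $\gamma$ be the conditional gain for $\ell_j$. If $\gamma>0$, the two posteriors lie on opposite sides of $\ell_j^\perp$. Let $s$ and $s'$ be the absolute values of $\ell_j$ at them, with $s$ on the side opposite $p$, reached with probability $w$. If $\ell_j\cdot p=0$, either side may be used. The *margin* of the split is $\min(s,s')$. The martingale identity gives
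$$\gamma=ws\le\min(s,s'),\qquad|\ell_j\cdot p|\le s'. \tag{10}$$

A split of margin $\sigma$ contains a segment with endpoints $q\pm v$, where $\ell_j\cdot q=0$ and $\ell_j\cdot v=\sigma$. For any $\ell$, its conditional gain is at least
$$(\gamma/\sigma)\big(|\ell\cdot v|-|\ell\cdot q|\big). \tag{11}$$
To see this, parametrize the split by the value $t$ of $\ell_j$. Between its endpoints, the gain for $(t-\theta)^+$ is a nonnegative concave function of $\theta$, equal to $\gamma$ at zero. So this gain is always at least $\gamma(1-|\theta|/\sigma)$. Up to an affine term, the positive part of $\ell$ is $|\ell\cdot v|/\sigma$ times such a function, with $|\theta|=\sigma|\ell\cdot q|/|\ell\cdot v|$. If $\ell\cdot v=0$, then (11) is trivial.

**Lemma 9.** *Put $M\ge4$ irredundant classifiers in random order and add the first $T=\lfloor M/2\rfloor$. Count each one's gain for its own $\ell_j$. The expected total from splits of margin at most $\sigma_0=c_0Mg/L$ is at most $Tg/12$.*

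**Proof:** By (10), margins at most $g/24$ contribute at most $Tg/24$. Fix a power of two $\sigma$ between $g/24$ and $\min(1,2\sigma_0)$. We show that margins in $(\sigma/2,\sigma]$ contribute $O(\sigma L+\delta gM)$. The sum over $\sigma$ is then $O(c_0Mg)$, which suffices for small $c_0$.

Our potential uses a barycentric spanner (Awerbuch & Kleinberg, 2008). At the current posterior $p$, let
$$J=\log\max\frac{|\det(\lambda_1,\dots,\lambda_k)|}{\prod_m(|\lambda_m\cdot p|+\sigma)},$$
where the $\lambda_m$ range over the coordinate vectors and the $\ell_i$ not yet used. Then $|J|\lesssim L$. Fix a maximizing basis before the next index $j$ is drawn. With probability $O(1/M)$, index $j$ belongs to this basis. Over all steps, these events lower $\mathbb EJ$ by $O(L)$ and contribute $O(\sigma)$ to the gain in question.

Otherwise the basis remains available. The function
$$f(t)=-\log(|t|+\sigma)+2t^+/\sigma$$
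is continuously differentiable and convex, with $f''(t)=(|t|+\sigma)^{-2}$. The increase in $J$ is at least the increase in $\sum_m f(\lambda_m\cdot p)$, minus $2/\sigma$ times the increase in $\sum_m(\lambda_m\cdot p)^+$. Conditional gains are nonnegative, and they vanish for coordinate vectors. By Definition 6, the subtracted terms total at most $2\delta gM/\sigma$ in expectation.

Suppose the split has margin in $(\sigma/2,\sigma]$. With probability $w$, the value $\ell_j\cdot p$ changes by $Z(|\ell_j\cdot p|+\sigma)$, where
$$Z=\frac{|\ell_j\cdot p|+s}{|\ell_j\cdot p|+\sigma}\ge\max\Big(\frac12,\frac{s}{2\sigma}\Big).$$
When $s>\sigma$, this uses $|\ell_j\cdot p|\le s'\le\sigma$. By maximality and Cramer's rule, $\ell_j/(|\ell_j\cdot p|+\sigma)$ is a combination of the similarly normalized basis vectors with coefficients in $[-1,1]$. So one of them has normalized change at least $Z/k$.

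For that vector, $f$ exceeds its tangent by at least $Z/k-\log(1+Z/k)\gtrsim Z$. The conditional expected increase in $\sum_m f(\lambda_m\cdot p)$ is thus $\gtrsim wZ\gtrsim\gamma/\sigma$. For all other splits it is nonnegative. Summing over the steps and using $|J|\lesssim L$ finishes the proof. □

**Lemma 10.** *An irredundant family has at most $\varepsilon^{-k/(k+2)+o(1)}$ members.*

**Proof:** Assume $M\ge4$, and choose a uniformly random step among the $T$ steps of Lemma 9. Its expected gain from margins at most $\sigma_0$ is at most $g/12$. Its expected gain for the conditions of the last index in the order is at most $\delta g/T$, by telescoping. Markov's inequality gives a set $I$ of earlier indices for which both conditional expectations are at most three times these bounds.

Consequently, at least $M/4$ indices $i\notin I$ obtain gain at least $g/2$ from splits of margin greater than $\sigma_0$. Also,
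$$\sum_{i\ne j;\ i,j\notin I}\big[U(I\cup\{i\},\ell_j)-U(I,\ell_j)\big]\le9\delta gM. \tag{12}$$
For each of these indices choose one such split, with probability proportional to its contribution to the gain. Denote its data by $\gamma_i,\sigma_i,q_i,v_i$. Say that $i$ *helps* $j\neq i$ if this split has conditional gain at least $\gamma_i/4$ for $\ell_j$.

The probability that $i$ helps $j$ is at most $8/g$ times the corresponding term of (12). So for some choice there are only $O(M)$ helping pairs. Turán's theorem gives $\Omega(M)$ indices none of which helps another. By (11), their triples $(q_i/\sigma_i,\ v_i/\sigma_i,\ \ell_i)$ form a cutting family with $Q=1/\sigma_0$. Theorem 8 yields
$$M\lesssim\Big(\frac{L}{Mg}\Big)^{k(1/2+\eta)}.$$
Solve for $M$, recalling that $g\gtrsim\varepsilon$ and that $\eta$ is arbitrary. □

### 4.2 Choosing what to store

The selection procedure uses random sampling in the manner of Clarkson (1995).

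**Theorem 11.** *For every fixed $k\ge2$, $\mathrm{St}_k(\varepsilon)=\varepsilon^{-k/(k+2)+o(1)}$.*

**Proof:** (by construction) Theorem 2 gives the lower bound. Define the *gap* of a stored set $S$ at $\ell$ to be $\max_hU(\{h\},\ell)-U(S,\ell)$, with $h$ ranging over the pool. Take an $\varepsilon/(4k)$-net of conditions in the maximum norm, of size $O(\varepsilon^{-k})$. Gaps at most $\varepsilon/(2k)$ on the net imply gaps at most $\varepsilon/k$ everywhere, and hence $\varepsilon$-robustness.

Initially all gaps are at most one. Suppose all gaps on the net are at most $(1+\delta)g$, and let $W$ be the set of conditions in the net whose gap exceeds $g$. Let $M_0$ be the bound of Lemma 10. Draw $2M_0$ independent uniform conditions from $W$, and take a maximizing classifier for each.

Consider the draws whose gap would still exceed $g$ after adding the classifiers of all the other draws. By monotonicity of $U$, they satisfy Definition 6, so there are at most $M_0$ of them. By symmetry, the last draw is among them with probability at most $1/2$. Adding the first $2M_0-1$ classifiers therefore removes at least half of $W$ in expectation, and some choice achieves this.

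After $O(L)$ repetitions, all gaps on the net are at most $g$. After $O(L/\delta)$ such phases, they are at most $\varepsilon/(2k)$. The hybrid stores $O(M_0L^3)$ classifiers. □

**Corollary 12.** *The same exponent holds for accuracy maximization when only the subclass priors can change.*

**Proof:** Any nonzero weight vector $(\pi_mc_m)$ is a probability vector times a factor at most one. So $\varepsilon$-robustness for unit costs and all priors is equivalent to $\varepsilon$-robustness for all conditions. □

## 5 Limitations and future work

The bounds concern the worst case for fixed $k$. Theorem 8 uses compactness, so we obtain no rate for the $o(1)$ in the upper bound. We have treated only binary decisions. With more output labels, decision boundaries are pieces of hyperplanes, and a different geometric estimate is needed.

Our hybrid needs the joint behavior of its components and may evaluate all of them on an instance. The ROCCH-hybrid needs only their individual error rates and evaluates one. For a given set of components, our decision rule is the familiar optimal combination (Barreno, Cárdenas & Tygar, 2007). The contribution here is the size of the set that must be kept.

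An $\varepsilon$-robust hybrid is a kind of omnipredictor (Gopalan, Kalai, Reingold, Sharan & Wieder, 2022). The usual potential argument in that literature gives $O(\varepsilon^{-2})$ components for fixed $k$. Theorem 11 improves on both this and the hull bound for every $k\ge3$. Gibbs and Tibshirani (2025) combine classifiers trained on a grid of costs for binary outcomes. Rivkin, Okoroafor and Kim (2026) study the sample complexity of multiclass omniprediction, with lower bounds that also force a predictor to remember hidden signs. We have assumed known distributions, and leave the sample complexity of finding a smallest hybrid open.

## 6 Conclusion

With one positive and one negative subclass, no method of combining classifiers improves the storage exponent of the ROC convex hull. With $k\ge3$ subclasses, combination lowers the exponent from $(k-1)/2$ to $k/(k+2)$, and no hybrid can lower it further.
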